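\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}

\begin{document}

\title{Distributionally Robust Optimization with Variance Terms of Both Signs: Tight Bounds over $f$-Divergence Neighborhoods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Birrell showed that, under tail conditions, the worst case of an expected value plus a variance over an $f$-divergence neighborhood is the value of a finite-dimensional convex program. We remove the tail conditions and extend the result to objectives from which an expected conditional variance is subtracted. Such objectives need not be concave in the model. We prove that the convex program is nevertheless exact, for every $f$, when the subtracted variable is constant on each atom of the conditioning $\sigma$-algebra. This condition is necessary for exactness on all costs and radii, and when it fails the error is carried by a bounded number of atoms. Tight upper bounds on explained variances and Sobol' indices follow. An unconditional variance violates the condition. For it we prove exactness under log-concave baseline models, for every $f$ in one dimension and for a class including relative entropy in all dimensions. This gives tight lower bounds on the variance.
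\end{abstract}

\section{Introduction}

A stochastic program selects a decision $x$ by minimizing a functional $H[P,x]$ of a probabilistic model $P$. When $P$ is itself in doubt, one can guard against a whole set $\U$ of alternative models by solving the distributionally robust optimization problem
\begin{flalign}
\text{\bf (DRO)}&\hspace{4.3cm}\min_{x}\sup_{Q\in\U}H[Q,x]\,.&
\end{flalign}
The inner problem is infinite dimensional. We study it for fixed $x$, with $\U$ an $f$-divergence neighborhood of $P$. If $H$ is an expected value, it reduces to a convex minimization in two real variables \cite{AJ,BenTal}. Birrell \cite[Theorem 1]{Birrell} added a variance penalty and proved, up to a change of variables, that
\begin{align}\label{eq:old}
\sup_{D_f(Q,P)\le\eta}\{E_Q[\rho]+\Var_Q[\phi]\}
=\inf_{\lambda>0,\,\beta,\,c}\Big\{\beta+\eta\lambda+\lambda E_P\Big[f^*\Big(\frac{\rho+(\phi-c)^2-\beta}{\lambda}\Big)\Big]\Big\}\,.
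\end{align}
He assumed a two-sided $f^*$-integrability condition on $\phi\in L^1(P)$, and that $\rho^-$ is integrable under every model of finite divergence.

Later work includes minimax formulas for optimized certainty equivalents over general convex ambiguity sets \cite{KSW,VOW}, first-order methods for nonlinear risks \cite{SE}, and reformulations of mean--variance portfolio problems \cite{Hu}. Like \eqref{eq:old}, and like its extension to concave functions of finitely many moments \cite[Theorem 2]{Birrell}, these results concern objectives that are concave in $Q$.

Several basic variance functionals are not concave. To bound a variance from below one must maximize the convex functional $-\Var_Q[\psi]$. The variance explained by a factor $X$, which is the numerator of a Sobol' index, equals $\Var_Q[Y]-E_Q[\Var_Q[Y|X]]$. In general it is neither concave nor convex, and it depends on infinitely many moments. Lower variance bounds have been studied over Wasserstein balls on the line \cite{JZZ}, and the robustness of Sobol' indices has been studied through derivatives with respect to the density \cite{HG}. We know of no earlier exact convex reformulation of either problem over general $f$-divergence neighborhoods.

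We treat both through the difference-of-variances objective
\begin{flalign}\label{eq:H}
\text{\bf (DV)}&\hspace{2.5cm}H[Q]=E_Q[\rho]+\Var_Q[\phi]-E_Q\big[\Var_Q[\psi|\G]\big]\,,&
\end{flalign}
where $\phi$ and $\psi$ are random vectors and $\G$ is a $\sigma$-algebra. Our main result, Theorem \ref{thm:main}, determines for which $\psi$ and $\G$ the formula
\begin{align}\label{eq:preview}
\sup_{D_f(Q,P)\le\eta}\!H[Q]
=\inf_{\lambda>0,\,\beta,\,c}\Big\{\beta+\eta\lambda+\lambda E_P\Big[\sup_zE_P\Big[f^*\Big(\frac{\rho+|\phi-c|^2-|\psi-z|^2-\beta}{\lambda}\Big)\Big|\,\G\Big]\Big]\Big\}
\end{align}
holds for all $\rho$, $\phi$ and $\eta$, and bounds its error otherwise. The right hand side is a finite-dimensional convex minimization. The formula holds whenever $\G$ has no atoms, and also when $\psi=0$, where it gives \eqref{eq:old} without the tail conditions. Theorem \ref{thm:lower} establishes it, by a different mechanism, for lower variance bounds around log-concave models.

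\subsection{A Formal Argument}

Put $W_{c,z}=\rho+|\phi-c|^2-|\psi-z|^2$. Both variance terms in \eqref{eq:H} are least-squares errors, so
\begin{align}
H[Q]=\inf_c\sup_dE_Q[W_{c,d}]\,,
\end{align}
where $c$ is a constant and $d$ is $\G$-measurable. Write $q=dQ/dP$ and attach multipliers $\beta$ and $\lambda$ to the constraints $E_P[q]=1$ and $E_P[f(q)]\le\eta$. If the infimum over $(\lambda,\beta,c)$ is moved outside the supremum over $(q,d)$, then pointwise maximization, first in $q$ and then in $d$, produces \eqref{eq:preview}.

The Lagrangian is not jointly concave in $(q,d)$, and the exchange can fail on a two-point space (Remark \ref{rem:sharp}). We will show that the right hand side of \eqref{eq:preview} is always the value of a relaxed problem, in which one may randomize over pairs $(q,d)$. It then remains to decide when randomization helps. Where $\G$ has no atoms, $\G$ itself can supply the randomization, so nothing is gained.

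\subsection{Background on $f$-Divergences and Conditional Variances}

We use the conventions of \cite{Birrell}. For $0\le a<1<b\le\infty$, the class $\mathcal F_1(a,b)$ consists of the convex functions $f:(a,b)\to\R$ that vanish at $1$. Each is extended by its limits at finite endpoints, and by $\infty$ outside $[a,b]$. For probability measures on $(\Omega,\mathcal M)$ we set $D_f(Q,P)=E_P[f(dQ/dP)]$ if $Q\ll P$, and $D_f(Q,P)=\infty$ otherwise. For $\lambda\ge0$ let
\begin{align}\label{eq:flambda}
f_\lambda^*(y)=\sup_{t\in\dom f}\{ty-\lambda f(t)\}\,,\qquad f^*=f_1^*\,.
\end{align}
These functions are convex, nondecreasing and lower semicontinuous. Moreover $f_\lambda^*(y)\ge y$, and $f_\lambda^*(y)=\lambda f^*(y/\lambda)$ for $\lambda>0$. The supremum in \eqref{eq:flambda} may be restricted to rational $t\in(a,b)$.

For a random vector, $\Var_Q[\phi]=\inf_cE_Q[|\phi-c|^2]\in[0,\infty]$, where $|\cdot|$ is the Euclidean norm. For $\psi\in L^2(Q)$ we write $\Var_Q[\psi|\G]=E_Q[\,|\psi-E_Q[\psi|\G]|^2\,|\,\G]$. An \emph{atom} of $\G$ is a set $A\in\G$ with $P(A)>0$ whose $\G$-measurable subsets all have probability $0$ or $P(A)$. If $X$ is a random vector with $P(X=x)=0$ for all $x$, then $\sigma(X)$ has no atoms.

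\section{Tight Bounds on Differences of Variances}

The objective \eqref{eq:H} is defined, with a value in $(-\infty,\infty]$, whenever $E_Q[\rho^-+|\psi|^2]<\infty$. Accordingly we set
\begin{align}
\U_\eta=\{Q:\ D_f(Q,P)\le\eta,\ E_Q[\rho^-+|\psi|^2]<\infty\}\,,\qquad V(\eta)=\sup_{Q\in\U_\eta}H[Q]\,.
\end{align}
For $\phi$ with values in $\R^k$ and $\psi$ with values in $\R^m$, the dual objective and its value are
\begin{align}\label{eq:L}
L(\lambda,\beta,c)&=\beta+\eta\lambda+E_P\Big[\sup_{z\in\mathbb Q^m}E_P\big[f_\lambda^*(W_{c,z}-\beta)\,\big|\,\G\big]\Big]\,,\\
C(\eta)&=\inf_{\lambda>0,\,\beta\in\R,\,c\in\R^k}L(\lambda,\beta,c)\,.\notag
\end{align}

\begin{theorem}\label{thm:main}
Suppose:
\begin{enumerate}[label=\roman*.]
\item $f\in\mathcal F_1(a,b)$ with $a\ge0$.
\item $P$ is a probability measure on $(\Omega,\mathcal M)$ and $\G\subset\mathcal M$ is a $\sigma$-algebra.
\item $\rho:\Omega\to\R$, $\phi:\Omega\to\R^k$ and $\psi:\Omega\to\R^m$ are measurable.
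\item Some $Q_0$ satisfies $D_f(Q_0,P)<\infty$ and $E_{Q_0}[\rho^-+|\psi|^2]<\infty$.
\end{enumerate}
Then:
\begin{enumerate}
\item For every $\eta>0$ the set $\U_\eta$ is nonempty. The map $L:[0,\infty)\times\R\times\R^k\to(-\infty,\infty]$ is well defined and convex, and it attains its minimum, which equals $C(\eta)$.
\item For every $\eta>0$ we have $V(\eta)\le C(\eta)\le V(\eta)+\Delta(\eta)$, where
\begin{align}
\Delta(\eta)=\sup\big\{E_Q[1_B\Var_Q[\psi|\G]]:\ Q\in\U_\eta,\ B\text{ a union of at most $k+2$ atoms of }\G\big\}\,.
\end{align}
\item If $\psi$ is $P$-a.s.\ constant on each atom of $\G$, then $V(\eta)=C(\eta)$ for every $\eta>0$. In particular this holds if $\psi=0$ or if $\G$ has no atoms.
\item Conversely, if $\psi\in L^2(P)$ is not $P$-a.s.\ constant on some atom of $\G$, then one can choose $\rho$ and $\phi$ satisfying (iii) and (iv), with $k=m+1$, so that $V(\eta)<C(\eta)$ for all sufficiently large $\eta$.
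\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:assumptions}
If (iv) fails then every $\U_\eta$ is empty, so there is no problem to solve. Assumption (iv) is automatic when $f(0)<\infty$: condition $P$ on $\{\rho^-+|\psi|^2\le n\}$ with $n$ large. Under the hypotheses of \cite[Theorem 1]{Birrell}, and with $\psi=0$, it holds with $Q_0=P$, and $\U_\eta$ is the whole neighborhood. The formula stated there follows from part 3 by putting $c=\nu/2$ and replacing $\beta$ with $\beta+\nu^2/4$.
\end{remark}

\begin{remark}
Rational points are used in \eqref{eq:L} to avoid uncountably many null sets. If the conditional expectations are computed from a regular conditional distribution of $(\rho,\phi,\psi)$, they are a.s.\ lower semicontinuous in $z$ by Fatou's lemma, and $\mathbb Q^m$ can be replaced by $\R^m$. This applies in particular to trivial $\G$. Evaluating $L$ involves an $m$-dimensional maximization, which need not be concave in the generality of Theorem \ref{thm:main}.
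\end{remark}

\begin{remark}\label{rem:sharp}
The upper bound in part 2 can be attained with $\Delta(\eta)>0$. Let $\G$ be trivial, $\rho=0$, $f(t)=t\log t$ and $\eta\ge\log2$, and let $\phi=\psi$ be uniform on $\{-1,1\}$ under $P$. Then $V=0$ and $\Delta=1$. Both point masses are feasible, so $C\ge\inf_c\max\{(1-c)^2,(1+c)^2\}=1$.
\end{remark}

For a real $Y$ and a $\sigma$-algebra $\G=\sigma(X)$ without atoms, the choice $\rho=0$, $\phi=\psi=Y$ gives the tight upper bound on $\Var_Q[E_Q[Y|X]]$. Now let $t\in[0,1]$ and take $\phi=\sqrt{1-t}\,Y$ instead. Then $H[Q]=\Var_Q[E_Q[Y|X]]-t\Var_Q[Y]$. Hence the Sobol' index $\Var_Q[E_Q[Y|X]]/\Var_Q[Y]$ is at most $t$, wherever it is defined on $\U_\eta$, if and only if $C(\eta)\le0$. Its worst case can therefore be located by bisection in $t$.

When $\G$ is trivial, $\Omega$ is an atom and part 3 applies only to constant $\psi$. Our second result recovers exactness from the shape of $P$. For $\lambda>0$ define
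\begin{align}
\Phi(\lambda,\beta,z)=\beta+\eta\lambda+\lambda E_P\big[f^*\big((\rho-|\psi-z|^2-\beta)/\lambda\big)\big]\,,\qquad h(z)=\inf_{\lambda>0,\,\beta\in\R}\Phi(\lambda,\beta,z)\,.
\end{align}
The notion of an $s$-concave function is recalled in Appendix \ref{app:concave}; $0$-concave means log-concave.

\begin{theorem}\label{thm:lower}
Suppose $f\in\mathcal F_1(a,b)$ with $a\ge0$, and that one of the following holds:
\begin{enumerate}[label=\Alph*.]
\item $\rho=0$, $\psi$ is real valued, and the law of $\psi$ under $P$ has a log-concave density.
\item $\Omega=\R^n$, $\rho:\R^n\to\R$ is concave, $\psi:\R^n\to\R^m$ is affine, and $f(0)<\infty$. For some $\gamma\in[0,\infty)$, the function $f^*+f(0)$ is finite and $\gamma$-concave, and $P$ has a $\big(-\frac{\gamma}{1+n\gamma}\big)$-concave density.
\end{enumerate}
Then for every $\eta>0$
\begin{align}\label{eq:lower}
\sup_{Q\in\U_\eta}\{E_Q[\rho]-\Var_Q[\psi]\}=\inf_{\lambda>0,\,\beta\in\R}\ \sup_{z\in\R^m}\Phi(\lambda,\beta,z)=\sup_{z\in\R^m}h(z)\,.
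\end{align}
The function $\Phi$ is convex in $(\lambda,\beta)$ and quasi-concave in $z$. In case B the function $h$ is concave.
\end{theorem}

Case A places no further restriction on $f$. Together with Theorem \ref{thm:main}, it expresses both the supremum and the infimum of the variance of a log-concave variable, over any $f$-divergence neighborhood, through convex programs. We now specialize the two theorems and then discuss worst-case models. The proofs are in Sections \ref{sec:proof} and \ref{sec:proof2}.

\subsection{Tight Bounds: Relative Entropy}

Let $f(t)=t\log t$, so that $f^*(y)=e^{y-1}$, and write $R(Q\|P)$ for the divergence. Minimizing over $\beta$ gives
\begin{align}\label{eq:KL}
C(\eta)=\inf_{\lambda>0,\,c\in\R^k}\Big\{\eta\lambda+\lambda\log E_P\Big[\sup_zE_P\big[e^{W_{c,z}/\lambda}\,\big|\,\G\big]\Big]\Big\}\,.
\end{align}
For example, let $Y=X_1+X_2$, where under $P$ the $X_i$ are independent centered Gaussians with variances $\sigma_i^2>0$. Take $\G=\sigma(X_1)$, $\rho=0$ and $\phi=\psi=Y$. Symmetry and convexity allow us to set $c=0$. The inner supremum is $\exp(X_1^2/(\lambda-2\sigma_2^2))$ for $\lambda>2\sigma_2^2$, and is a.s.\ infinite otherwise. Therefore
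\begin{align}
\sup_{R(Q\|P)\le\eta}\Var_Q\big[E_Q[Y|X_1]\big]=\inf_{\lambda>2\sigma_1^2+2\sigma_2^2}\Big\{\eta\lambda-\frac\lambda2\log\Big(1-\frac{2\sigma_1^2}{\lambda-2\sigma_2^2}\Big)\Big\}\,.
\end{align}

Case B of Theorem \ref{thm:lower} applies with $\gamma=0$. For $P$ with a log-concave density and affine $\psi$ it yields
\begin{align}
\inf_{R(Q\|P)\le\eta}\Var_Q[\psi]=\sup_{\lambda>0}\Big\{-\eta\lambda-\sup_z\ell(\lambda,z)\Big\}\,,\qquad\ell(\lambda,z)=\lambda\log E_P\big[e^{-|\psi-z|^2/\lambda}\big]\,.
\end{align}
For this particular $f$, the concavity of $\ell(\lambda,\cdot)$ and of $h$ is immediate from Pr\'ekopa's theorem \cite{Prekopa}.

Log-concavity is also necessary for the concavity of $h$, in the following sense. Let $\mu$ be a law on $\R^m$ with finite second moment, and take $P=\mu\otimes N(0,1)$, $\psi(x,y)=x$ and $\rho(x,y)=\tau y$. Suppose $h$ is concave for all $\tau,\eta>0$. Fix $\lambda_0>0$ and choose $\eta=\tau^2/(2\lambda_0^2)$. Then
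\begin{align}
h(z)-\frac{\tau^2}{\lambda_0}=\inf_{\lambda>0}\Big\{\frac{\tau^2(\lambda-\lambda_0)^2}{2\lambda\lambda_0^2}+\ell(\lambda,z)\Big\}\,.
\end{align}
The function $\ell(\cdot,z)$ is continuous and lies between $-E_P[|\psi-z|^2]$ and $0$, so the right hand side tends to $\ell(\lambda_0,z)$ as $\tau\to\infty$. Thus $\ell(\lambda_0,\cdot)$ is concave, which says that $\mu*N(0,\lambda_0I/2)$ is log-concave. Weak limits of log-concave measures are log-concave \cite{Borell}, and letting $\lambda_0\to0$ shows that $\mu$ is log-concave.

\subsection{Tight Bounds: $\alpha$-Divergences}

Let $f_\alpha(t)=(t^\alpha-1)/(\alpha(\alpha-1))$ with $\alpha>0$, $\alpha\ne1$. Since $f_\alpha(0)$ is finite, Theorem \ref{thm:main} applies to arbitrary measurable $\rho$, $\phi$ and $\psi$. For $\alpha>1$,
\begin{align}
f_\alpha^*(y)+f_\alpha(0)=\alpha^{-1}\big((\alpha-1)y^+\big)^{\alpha/(\alpha-1)}
\end{align}
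is $\gamma$-concave with $\gamma=(\alpha-1)/\alpha$. Case B therefore covers all log-concave densities and some heavy-tailed ones. The Student density with $\nu$ degrees of freedom on $\R^n$ is $(-1/(n+\nu))$-concave, so it is covered when $\nu\ge\alpha/(\alpha-1)$. For $\alpha<1$, case A remains available.

Part 2 of Theorem \ref{thm:main} is useful for discrete factors with many levels. Suppose $\alpha=2$, $|\psi|\le r$, and every atom of $\G$ has probability at most $\delta$. The Cauchy--Schwarz inequality gives $Q(B)\le P(B)+\sqrt{2\eta P(B)}$ for $Q\in\U_\eta$. Hence
\begin{align}
V(\eta)\le C(\eta)\le V(\eta)+r^2\Big((k+2)\delta+\sqrt{2\eta(k+2)\delta}\Big)\,.
\end{align}

\subsection{Solution of the Worst-Case Problem}

Let $\psi=0$ and $V(\eta)<\infty$, and let $(\lambda,\beta,c)$ minimize $L$. Put $y=\rho+|\phi-c|^2-\beta$. For $Q\in\U_\eta$ with density $q$ we have $H[Q]=\beta+E_Q[y]-|E_Q[\phi]-c|^2$. Subtracting this from $V(\eta)=L(\lambda,\beta,c)$ gives
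\begin{align}\label{eq:gap}
V(\eta)-H[Q]=|E_Q[\phi]-c|^2+\lambda\big(\eta-D_f(Q,P)\big)+E_P\big[\lambda f(q)+f_\lambda^*(y)-qy\big]\,.
\end{align}
The three terms are nonnegative, so $Q$ is a worst-case model if and only if all of them vanish. This is a rigorous form of the stationarity conditions derived formally in \cite[Section 2.3]{Birrell}. See \cite{CM} for related identities for integral functionals.

A worst-case model need not exist, even under the hypotheses of \cite{Birrell}. Take relative entropy, $\rho=0$, $\phi(x)=x$ and $dP\propto e^{-x^2}(1+x^4)^{-1}dx$. Let $dQ_1\propto(1+x^4)^{-1}dx$ and $\eta_1=R(Q_1\|P)<\infty$. By symmetry we may take $c=0$. The objective in \eqref{eq:KL} is then infinite for $\lambda<1$ and has right derivative $\eta-\eta_1$ at $\lambda=1$. For $\eta>\eta_1$ it is minimized at $\lambda=1$. The third term of \eqref{eq:gap} vanishes only for $Q=Q_1$, and for that model the second term is positive. Breuer and Csisz\'ar \cite{BC} analyze the corresponding phenomenon for expected values.

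\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

Assume (i)--(iv) and fix $\eta>0$. We first set up the relaxed problem. Let $u=\rho^-+|\psi|^2$ and
\begin{align}
\A=\big\{q:\Omega\to\dom f\text{ measurable}:\ E_P[q(1+u)+|f(q)|]<\infty\big\}\,.
\end{align}
Because $f$ has an affine minorant, $\A$ is convex and contains a version $q_0$ of $dQ_0/dP$. The members of $\U_\eta$ are exactly the measures $q\,dP$ with $q\in\A$, $E_P[q]=1$ and $E_P[f(q)]\le\eta$.

Let $Z\subset\R^m$ be nonempty and countable, and let $\D_Z$ be the set of $\G$-measurable maps $\Omega\to Z$ with finite range. A \emph{mixture} is a finite list $\pi=(t_j,q_j,d_j)_{j\le J}$ with $t_j>0$, $\sum_jt_j=1$, $q_j\in\A$ and $d_j\in\D_Z$. Define
\begin{align}
M(\pi)=\sum_jt_jE_P[q_j]\,,\quad D(\pi)=\sum_jt_jE_P[f(q_j)]\,,\quad w_c(\pi)=\sum_jt_jE_P[q_jW_{c,d_j}]\,.
\end{align}
Since $W_{c,d}\ge-2u-2|d|^2$, we have $w_c(\pi)\in(-\infty,\infty]$. Convex combinations of mixtures are formed by concatenating the lists and rescaling the weights. The maps $M$, $D$ and $w_c$ are affine for this operation.

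Call $\pi$ \emph{feasible} if $M(\pi)=1$ and $D(\pi)\le\eta$. In that case $dQ_\pi=\sum_jt_jq_j\,dP$ defines a member of $\U_\eta$. We set
\begin{align}
H(\pi)=E_{Q_\pi}[\rho]+\Var_{Q_\pi}[\phi]-\sum_jt_jE_P\big[q_j|\psi-d_j|^2\big]\,,\qquad S_Z=\sup_{\pi\text{ feasible}}H(\pi)\,.
\end{align}
Always $H(\pi)\le w_c(\pi)$. If $H(\pi)<\infty$ then $\mu_\pi=E_{Q_\pi}[\phi]$ exists and
\begin{align}\label{eq:bias}
w_c(\pi)=H(\pi)+|\mu_\pi-c|^2\,.
\end{align}

The baseline $P$ need not belong to $\U_\eta$, so it cannot serve as a Slater point. The first lemma provides a substitute.

\begin{lemma}\label{lem:interior}
The point $(1,\eta)$ is interior to the convex set $\mathcal E=\{(M(\pi),r):\pi\text{ a mixture},\ r\ge D(\pi)\}$. In particular, feasible mixtures exist and $\U_\eta\ne\emptyset$.
\end{lemma}
\begin{proof}
For $s\in(a,b)$ the functions $q_n=s1_{u\le n}+q_01_{u>n}$ belong to $\A$. They satisfy $E_P[q_n]\to s$ and $E_P[f(q_n)]\to f(s)$. Hence the closure of $\mathcal E$ contains $\{(s,r):a<s<b,\ r\ge f(s)\}$. This is a neighborhood of $(1,\eta)$, because $f$ is continuous at $1$ and $f(1)=0<\eta$. A convex subset of $\R^2$ has the same interior as its closure \cite[Theorem 6.3]{Rock}.
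\end{proof}

Next we find one center $c$ that serves all feasible mixtures. The argument is of a type familiar from robust Bayes problems \cite{GD}; compare also Walley's variance envelope theorem \cite{Walley}.

\begin{lemma}\label{lem:center}
If $S_Z<\infty$, there is $c\in\R^k$ such that $w_c(\pi)\le S_Z$ for every feasible $\pi$.
\end{lemma}
\begin{proof}
For feasible $\pi',\pi$ and $t\in(0,1)$, the formula for the variance of a mixture gives
\begin{align}\label{eq:mix}
S_Z\ge H((1-t)\pi'+t\pi)=(1-t)H(\pi')+tH(\pi)+t(1-t)|\mu_{\pi'}-\mu_\pi|^2\,.
\end{align}
Choose feasible $\pi_n$ with $H(\pi_n)\to S_Z$. Taking $t=1/2$ shows that $(\mu_{\pi_n})$ is a Cauchy sequence. Let $c$ be its limit. Put $\pi'=\pi_n$ in \eqref{eq:mix}, let $n\to\infty$, and rearrange to obtain $H(\pi)+(1-t)|c-\mu_\pi|^2\le S_Z$. Now let $t\to0$ and use \eqref{eq:bias}.
\end{proof}

We can now solve the relaxed problem. Let $L_Z$ be defined by \eqref{eq:L} with $Z$ in place of $\mathbb Q^m$. The pointwise maximization in the proof is a direct version of Rockafellar's interchange of supremum and integral \cite{RockInt}.

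\begin{theorem}\label{thm:relaxed}
The map $L_Z:[0,\infty)\times\R\times\R^k\to(-\infty,\infty]$ is well defined and convex, and
\begin{align}
S_Z=\min_{\lambda\ge0,\,\beta,\,c}L_Z(\lambda,\beta,c)=\inf_{\lambda>0,\,\beta,\,c}L_Z(\lambda,\beta,c)\,.
\end{align}
\end{theorem}
\begin{proof}
By \eqref{eq:flambda}, for $q\in\A$ and $d\in\D_Z$,
\begin{align}\label{eq:young}
f_\lambda^*(W_{c,d}-\beta)\ge q(W_{c,d}-\beta)-\lambda f(q)\,.
\end{align}
The right hand side has an integrable negative part. Taking $q=q_0$, we see that $F_z=E_P[f_\lambda^*(W_{c,z}-\beta)|\G]$ is well defined and has an integrable negative part. So $L_Z$ is well defined. For $t\in\dom f\subset[0,\infty)$, the function $t(W_{c,z}-\beta)-\lambda f(t)$ is convex in $(\lambda,\beta,c)$. Suprema and conditional expectations preserve the convexity inequality, so $L_Z$ is convex.

We claim that
\begin{align}\label{eq:interchange}
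L_Z(\lambda,\beta,c)=\beta+\eta\lambda+\sup_{q\in\A,\,d\in\D_Z}E_P\big[q(W_{c,d}-\beta)-\lambda f(q)\big]\,.
\end{align}
Fix $d$ and enumerate the rationals in $(a,b)$ as $s_1,s_2,\dots$. On $\{u>n\}$ let $q_n=q_0$. On $\{u\le n\}$ let $q_n(\omega)$ be the first maximizer of $t\mapsto t(W_{c,d}(\omega)-\beta)-\lambda f(t)$ in the list $q_0(\omega),s_1,\dots,s_n$. Then $q_n\in\A$, and along this sequence the right hand side of \eqref{eq:young} increases to the left hand side. By monotone convergence, the supremum over $q$ in \eqref{eq:interchange} equals
\begin{align}
E_P[f_\lambda^*(W_{c,d}-\beta)]=E_P\Big[\sum_z1_{d=z}F_z\Big]\le E_P\Big[\sup_{z\in Z}F_z\Big]\,.
\end{align}
Enumerate $Z$ as $z_1,z_2,\dots$, and let $d_n\in\D_Z$ select the first maximizer of $F_z$ among $z_1,\dots,z_n$. For $d=d_n$ the middle expression is $E_P[\max_{i\le n}F_{z_i}]$, which increases to the right hand side. This proves \eqref{eq:interchange}.

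For feasible $\pi$ and $\lambda\ge0$, Eq.\ \eqref{eq:interchange} gives
\begin{align}
H(\pi)\le w_c(\pi)=\beta+\lambda D(\pi)+\sum_jt_jE_P\big[q_j(W_{c,d_j}-\beta)-\lambda f(q_j)\big]\le L_Z(\lambda,\beta,c)\,.
\end{align}
Thus $S_Z\le L_Z$ everywhere, which settles the case $S_Z=\infty$.

Suppose $S_Z<\infty$ and take $c$ from Lemma \ref{lem:center}. The function
\begin{align}
v:\mathcal E\to(-\infty,\infty]\,,\qquad v(s,r)=\sup\{w_c(\pi):M(\pi)=s,\ D(\pi)\le r\}
\end{align}
is concave and nondecreasing in $r$, and $v(1,\eta)\le S_Z$. By Lemma \ref{lem:interior}, the segment from any point of $\mathcal E$ to $(1,\eta)$ can be prolonged past $(1,\eta)$ within $\mathcal E$. Concavity therefore forces $v$ to be finite on $\mathcal E$. It has a supergradient $(\beta,\lambda)$ at $(1,\eta)$ \cite[Theorem 23.4]{Rock}, and $\lambda\ge0$ by monotonicity. For the one-term mixture $(1,q,d)$, the supergradient inequality gives
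\begin{align}
E_P[qW_{c,d}]\le S_Z+\beta(E_P[q]-1)+\lambda(E_P[f(q)]-\eta)\,.
\end{align}
By \eqref{eq:interchange}, $L_Z(\lambda,\beta,c)\le S_Z$. Hence the minimum over $\lambda\ge0$ is attained and equals $S_Z$.

Finally, choose $\sigma\in\R$ with $f(t)\ge\sigma(t-1)$ for all $t$. For $\epsilon>0$ we have $f_\epsilon^*(y+\epsilon\sigma)\le f_0^*(y)+\epsilon\sigma$, and so $L_Z(\epsilon,\beta-\epsilon\sigma,c)\le L_Z(0,\beta,c)+\epsilon\eta$. Excluding $\lambda=0$ therefore does not change the infimum.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Take $Z=\mathbb Q^m$, so that $C(\eta)=S_Z$.

\smallskip\noindent\emph{Part 1.} This is contained in Lemma \ref{lem:interior} and Theorem \ref{thm:relaxed}.

\smallskip\noindent\emph{Part 2.} The set $\D_Z$ is dense in $L^2(\Omega,\G,Q;\R^m)$. Thus, whenever $\psi\in L^2(Q)$,
\begin{align}\label{eq:condvar}
E_Q[\Var_Q[\psi|\G]]=\inf_{d\in\D_Z}E_Q[|\psi-d|^2]\,.
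\end{align}
One-term mixtures now show that $V(\eta)\le S_Z$.

For the upper bound we may assume that $V(\eta)$ and $\Delta(\eta)$ are finite. Let $\pi$ be feasible. Since $H[Q_\pi]<\infty$, each $q_j(|\rho|+|\phi|^2)$ is $P$-integrable. Apply Lemma \ref{lem:purify} of Appendix \ref{app:convex} to
\begin{align}
X_j=(q_j,\ f(q_j),\ q_j\phi)\in L^1(P;\R^{k+2})\,,\qquad Y_j=q_jW_{0,d_j}\in L^1(P)\,.
\end{align}
We obtain $\G$-measurable weights $\tau_j$ that a.s.\ take only the values $0$ and $1$ outside a union $B$ of at most $k+2$ atoms. Let $q=\sum_j\tau_jq_j$ and $dQ=q\,dP$. We have $q\le\sum_jq_j$ and $f(q)\le\sum_j\tau_jf(q_j)$. The equality in \eqref{eq:purify} therefore shows that $Q\in\U_\eta$ and $E_Q[\phi]=\mu_\pi$.

On the $\G$-measurable set $B^c\cap\{\tau_j=1\}$ we have $q=q_j$, and there we can use $d_j$ as a predictor of $\psi$. Consequently
\begin{align}
E_Q[\Var_Q[\psi|\G]]\le\sum_jE_P\big[\tau_jq_j|\psi-d_j|^2\big]+E_Q\big[1_B\Var_Q[\psi|\G]\big]\,.
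\end{align}
Combining this with the inequality in \eqref{eq:purify} and with \eqref{eq:bias}, we find
\begin{align}
H[Q]\ge\sum_jE_P[\tau_jY_j]-|\mu_\pi|^2-\Delta(\eta)\ge w_0(\pi)-|\mu_\pi|^2-\Delta(\eta)=H(\pi)-\Delta(\eta)\,.
\end{align}
Taking the supremum over $\pi$ gives $S_Z\le V(\eta)+\Delta(\eta)$.

\smallskip\noindent\emph{Part 3.} If $\psi$ is a.s.\ constant on an atom, then $\Var_Q[\psi|\G]=0$ holds $Q$-a.s.\ on that atom for every $Q\in\U_\eta$. Hence $\Delta(\eta)=0$.

\smallskip\noindent\emph{Part 4.} We construct an objective that penalizes any shift of the mean of $\psi$ on the atom. A mixture avoids the penalty by combining two opposite shifts.

Let $A$ be the atom, $p=P(A)$ and $\xi=1_A(\psi-E_P[\psi|A])$. Some coordinate $\xi_i$ is not a.s.\ zero. The function $\theta=\frac121_A(\sgn\xi_i-E_P[\sgn\xi_i|A])$ satisfies $|\theta|\le1$ and $E_P[\theta]=0$. The vector $\zeta=E_P[\theta\xi]$ is nonzero, since $\zeta_i=\frac12E_P[|\xi_i|]$. Choose $\epsilon>0$ with $[1-2\epsilon,1+2\epsilon]\subset(a,b)$, and let $\delta=\epsilon^2|\zeta|^2/p$. Then choose $K>0$ with $E_P[(|\xi|^2-K)^+]\le\delta/8$. For a constant $N$ to be fixed below, define
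\begin{align}
\phi=N(1_A-p,\ \xi)\,,\qquad\rho=\min\{|\xi|^2,K\}-|\phi|^2\,.
\end{align}
Assumption (iv) holds with $Q_0=P$. The union $\U_\infty$ of the sets $\U_\eta$ consists of the $Q$ with finite divergence and $\psi\in L^2(Q)$, so it does not depend on $N$.

For $Q\in\U_\infty$ write $s=Q(A)$ and $e=E_Q[\xi]$. Since $A$ is an atom, $E_Q[1_A\Var_Q[\psi|\G]]=E_Q[|\xi|^2]-|e|^2/s$, with $0/0=0$. It follows that
\begin{align}
H[Q]=T(Q)-\Gamma(Q)-N^2\big((s-p)^2+|e|^2\big)\,,
\end{align}
where
\begin{align}
T(Q)=\frac{|e|^2}{s}-E_Q\big[(|\xi|^2-K)^+\big]\le\min\Big\{\frac{|e|^2}{s},K\Big\}\,,\qquad\Gamma(Q)=E_Q\big[1_{A^c}\Var_Q[\psi|\G]\big]\ge0\,.
\end{align}
Let
\begin{align}
\Gamma_0=\lim_{r\downarrow0}\ \inf\{\Gamma(Q):Q\in\U_\infty,\ |Q(A)-p|\le r\}\in[0,\Gamma(P)]\,.
\end{align}
There is $r>0$ such that $T(Q)-\Gamma(Q)\le-\Gamma_0+\delta/4$ whenever $(s-p)^2+|e|^2\le r^2$. For all other $Q\in\U_\infty$ we have $H[Q]\le K-N^2r^2$. Fix $N$ so that $K-N^2r^2\le-\Gamma_0$. Then
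\begin{align}\label{eq:Vsmall}
V(\eta)\le-\Gamma_0+\delta/4\quad\text{for all }\eta>0\,.
\end{align}

Now take $Q_n\in\U_\infty$, with densities $q_n$, such that $s_n=Q_n(A)\to p$ and $\Gamma(Q_n)\to\Gamma_0$. Define
\begin{align}
q_n^\pm=q_n1_{A^c}+(s_n/p\pm\epsilon\theta)1_A\,.
\end{align}
For large $n$ the values of $q_n^\pm$ on $A$ lie in $[1-2\epsilon,1+2\epsilon]\subset(0,2)$, so these are densities of measures $Q_n^\pm\in\U_\infty$. They satisfy
\begin{align}
Q_n^\pm(A)=s_n\,,\quad E_{Q_n^\pm}[\xi]=\pm\epsilon\zeta\,,\quad\Gamma(Q_n^\pm)=\Gamma(Q_n)\,,\quad T(Q_n^\pm)\ge\frac{\epsilon^2|\zeta|^2}{s_n}-\frac\delta4\,.
\end{align}
Mix $q_n^+$ and $q_n^-$ with equal weights. The mixture is feasible once $\eta\ge\max_\pm D_f(Q_n^\pm,P)$, and under it $\phi$ has mean $N(s_n-p,0)$. Optimizing its two predictors by \eqref{eq:condvar} gives, for such $\eta$,
\begin{align}
C(\eta)\ge\frac{\epsilon^2|\zeta|^2}{s_n}-\frac\delta4-\Gamma(Q_n)-N^2(s_n-p)^2\,.
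\end{align}
The right hand side tends to $-\Gamma_0+3\delta/4$. Fix a large $n$ for which it exceeds $-\Gamma_0+\delta/2$. By \eqref{eq:Vsmall}, $C(\eta)>V(\eta)+\delta/4$ for all sufficiently large $\eta$.
\end{proof}

For trivial $\G$ the relaxed problem also yields an exact formula for every baseline, at the cost of an outer maximization over $\R^m$. It covers covariances, since $\operatorname{Cov}_Q[X,Y]=\Var_Q[(X+Y)/2]-\Var_Q[(X-Y)/2]$.

\begin{corollary}\label{cor:maximin}
Assume (i)--(iv) and let $\G$ be trivial. For every $z\in\R^m$ and $\eta>0$,
\begin{align}\label{eq:fixedz}
\sup_{Q\in\U_\eta}\big\{E_Q[\rho-|\psi-z|^2]+\Var_Q[\phi]\big\}=\inf_{\lambda>0,\,\beta,\,c}L_{\{z\}}(\lambda,\beta,c)\,,
\end{align}
and the supremum of this quantity over $z$ is $V(\eta)$.
\end{corollary}
\begin{proof}
For $Z=\{z\}$, the value $H(\pi)$ is the expression in braces evaluated at $Q_\pi$. Apply Theorem \ref{thm:relaxed}, and then interchange the suprema over $z$ and $Q$.
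\end{proof}

\section{Proof of Theorem \ref{thm:lower}}\label{sec:proof2}

We use Section \ref{sec:proof} with trivial $\G$ and $\phi=0$, so that $c=0$ is optimal. Assumption (iv) holds in case A because log-concave laws have finite moments, and in case B by Remark \ref{rem:assumptions}. Since $\Phi(\lambda,\beta,z)=L_{\{z\}}(\lambda,\beta,0)$, the function $\Phi$ is convex in $(\lambda,\beta)$. Corollary \ref{cor:maximin} gives
\begin{align}\label{eq:hprimal}
h(z)=\sup_{Q\in\U_\eta}E_Q[\rho-|\psi-z|^2]\,,\qquad V(\eta)=\sup_zh(z)\,.
\end{align}
The middle term of \eqref{eq:lower} is $C(\eta)$.

In case B we may assume that $\rho$ is bounded above. Indeed, $\min\{\rho,N\}$ is concave and has the same negative part as $\rho$ for $N>0$. As $N\to\infty$, the corresponding values of $\Phi$ and $H(\pi)$ increase to those for $\rho$ by monotone convergence. So do $h$, $V$ and $C$, since \eqref{eq:hprimal} and Theorem \ref{thm:relaxed} express them as suprema. All assertions of the theorem pass to such limits.

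\begin{lemma}\label{lem:qc}
In both cases $\Phi$ is quasi-concave in $z$. In case B, with $\rho$ bounded above, $\Phi$ is finite and continuous and $h$ is concave.
\end{lemma}
\begin{proof}
\emph{Case A.} Let $p$ be the density of $\psi$ and $\kappa(x)=f^*((-x^2-\beta)/\lambda)$. Then $\Phi=\beta+\eta\lambda+\lambda(\kappa*p)(z)$. The kernel $\kappa$ is even, nonincreasing in $|x|$, finite for large $|x|$, and bounded below by $(-x^2-\beta)/\lambda$. For large $r$ and $N$ let $\kappa_{r,N}=\min\{N,\max\{\kappa,\kappa(r)\}\}$. The function $\kappa_{r,N}-\kappa(r)$ is a nonnegative multiple of a bounded unimodal density. Hence $\kappa_{r,N}*p$ is continuous and, by Ibragimov's theorem (Appendix \ref{app:concave}), quasi-concave. Let $r\to\infty$ and then $N\to\infty$. Monotone convergence shows that $\kappa*p$ is quasi-concave.

\emph{Case B.} The function $g=f^*+f(0)$ is nondecreasing and continuous. It tends to $\infty$ at $\infty$, and to $0$ at $-\infty$ because $\inf f^*=-f(0)$. Let $p$ be the density of $P$, and set
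\begin{align}
G_\lambda(z,\beta)=\int_{\R^n}g\Big(\frac{\rho(x)-|\psi(x)-z|^2-\beta}{\lambda}\Big)p(x)\,dx\,,
\end{align}
so that $\Phi=\beta+(\eta-f(0))\lambda+\lambda G_\lambda(z,\beta)$. Since $\rho$ is bounded above, bounded convergence shows that $G_\lambda(z,\beta)$ is finite and continuous in $(\lambda,\beta,z)$.

The argument of $g$ is jointly concave in $(x,z,\beta)$, so the first factor of the integrand is $\gamma$-concave in these variables. By the product rule in Appendix \ref{app:concave}, the whole integrand is $(-1/n)$-concave. The Borell--Brascamp--Lieb inequality then shows that $G_\lambda$ is jointly quasi-concave in $(z,\beta)$. In particular $\Phi$ is quasi-concave in $z$.

The function $G_\lambda(z,\cdot)$ is continuous and nonincreasing, with limits $\infty$ at $-\infty$ and $0$ at $\infty$. For $t>0$, the number
\begin{align}
B_{\lambda,t}(z)=\max\{\beta:G_\lambda(z,\beta)\ge t\}
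\end{align}
is therefore finite and satisfies $G_\lambda(z,B_{\lambda,t}(z))=t$. The hypograph of $B_{\lambda,t}$ is the convex set $\{G_\lambda\ge t\}$, so $B_{\lambda,t}$ is concave. Furthermore,
\begin{align}
\inf_\beta\{\beta+\lambda G_\lambda(z,\beta)\}=\inf_{t>0}\{B_{\lambda,t}(z)+\lambda t\}\,.
\end{align}
Here ``$\le$'' follows by choosing $\beta=B_{\lambda,t}(z)$, and ``$\ge$'' holds because $B_{\lambda,t}(z)<\beta$ for every $t>G_\lambda(z,\beta)$. Thus
\begin{align}
h(z)=\inf_{\lambda>0,\,t>0}\big\{B_{\lambda,t}(z)+\lambda(t+\eta-f(0))\big\}
\end{align}
is an infimum of concave functions.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
It remains to prove $C(\eta)\le V(\eta)$. By Theorem \ref{thm:relaxed} it suffices to show that $H(\pi)\le V(\eta)$ for each feasible mixture $\pi$. Since $\G$ is trivial, its predictors are constants $z_1,\dots,z_J$. We will find a convex set $\Theta$ of pairs $(\lambda,\beta)$ such that, with $K$ the convex hull of the $z_j$,
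\begin{align}\label{eq:Theta}
\Phi\text{ is finite and continuous on }\Theta\times K\,,\qquad\inf_\Theta\Phi(\cdot,\cdot,z)=h(z)\text{ for }z\in K\,.
\end{align}
In case B, Lemma \ref{lem:qc} allows us to take $\Theta=(0,\infty)\times\R$.

In case A, the support $I$ of the law of $\psi$ is a closed interval. Moving each $z_j$ to the nearest point of $I$ does not decrease $H(\pi)$, so we may assume $K\subset I$. Let $y_\infty=\sup\dom f^*\in(-\infty,\infty]$ and
\begin{align}
\Theta=\{(\lambda,\beta):\lambda>0,\ -\beta<\lambda y_\infty\}\,.
\end{align}
The function $f^*$ is finite and continuous on $(-\infty,y_\infty)$. For $y=(-(\psi-z)^2-\beta)/\lambda$ we have $y\le f^*(y)\le f^*(-\beta/\lambda)$, so dominated convergence gives the first half of \eqref{eq:Theta}. For $z\in I$, the essential infimum of $(\psi-z)^2$ is $0$. Hence $\Phi(\lambda,\beta,z)<\infty$ implies $-\beta\le\lambda y_\infty$. In that case, for every $\epsilon>0$, we have $(\lambda,\beta+\epsilon)\in\Theta$ and $\Phi(\lambda,\beta+\epsilon,z)\le\Phi(\lambda,\beta,z)+\epsilon$. This gives the second half.

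In either case, apply Theorem \ref{thm:relaxed} with $Z=\{z_1,\dots,z_J\}$, and then Sion's theorem, whose hypotheses hold by Lemma \ref{lem:qc} and \eqref{eq:Theta}. We obtain
\begin{align}
H(\pi)\le\inf_\Theta\sup_K\Phi=\sup_K\inf_\Theta\Phi=\sup_Kh\le V(\eta)\,,
\end{align}
as required.
\end{proof}

\appendix

\section{Generalized Concavity}\label{app:concave}

For $s\ne0$, a function $g:\R^n\to[0,\infty)$ is \emph{$s$-concave} if
\begin{align}
g((1-t)x+ty)\ge\big((1-t)g(x)^s+tg(y)^s\big)^{1/s}
\end{align}
whenever $t\in(0,1)$ and $g(x)g(y)>0$. For $s=0$ the right hand side is replaced by $g(x)^{1-t}g(y)^t$. An $s$-concave function is $s'$-concave for all $s'<s$. A function is \emph{quasi-concave} if its superlevel sets are convex. We use three known results; the first two can be found in \cite[Section 10]{Gardner}.
\begin{enumerate}
\item \emph{Product rule.} If $s+s'>0$, the product of an $s$-concave and an $s'$-concave function is $ss'/(s+s')$-concave. A product of log-concave functions is log-concave. For $s=\gamma>0$ and $s'=-\gamma/(1+n\gamma)$ the resulting exponent is $-1/n$.
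\item \emph{Borell--Brascamp--Lieb inequality, endpoint case.} If $F$ is $(-1/n)$-concave on $\R^n\times\R^l$ and each $F(\cdot,y)$ is integrable, then $y\mapsto\int F(x,y)\,dx$ is quasi-concave.
\item \emph{Ibragimov's theorem} \cite{Ibragimov}. The convolution of a log-concave probability density on $\R$ with a unimodal probability density is unimodal.
\end{enumerate}
For $\gamma=0$, the hypotheses of case B are closely related to those used to prove displacement convexity of $D_f(\cdot,P)$ in the sense of McCann \cite{McCann}. That connection motivated Theorem \ref{thm:lower} but is not used in its proof.

\section{Convex Functions and Optimization}\label{app:convex}

We use Sion's theorem \cite{Sion} in the following form. Let $\Theta$ and $K$ be convex subsets of Euclidean spaces, with $K$ compact. If $\Phi:\Theta\times K\to\R$ is continuous, convex in its first argument and quasi-concave in its second, then $\inf_\Theta\sup_K\Phi=\sup_K\inf_\Theta\Phi$.

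The last lemma combines Lyapunov's convexity theorem with the Shapley--Folkman lemma. These are classical tools for closing \cite{AP} and for bounding \cite{AE} duality gaps. We include a proof, which follows the extreme point argument of Lindenstrauss \cite{Lind}.

\begin{lemma}\label{lem:purify}
Let $X_j\in L^1(P;\R^n)$ and $Y_j\in L^1(P)$ for $j=1,\dots,J$, and let $t$ belong to the probability simplex $\Sigma\subset\R^J$. There is a $\G$-measurable map $\tau:\Omega\to\Sigma$ such that
\begin{align}\label{eq:purify}
\sum_jE_P[\tau_jX_j]=\sum_jt_jE_P[X_j]\,,\qquad\sum_jE_P[\tau_jY_j]\ge\sum_jt_jE_P[Y_j]\,,
\end{align}
and $\tau$ is a.s.\ a vertex of $\Sigma$ outside a union of at most $n$ atoms of $\G$.
\end{lemma}
\begin{proof}
Replacing $X_j$ and $Y_j$ by their conditional expectations, we may assume that they are $\G$-measurable. The $\Sigma$-valued maps satisfying the equality in \eqref{eq:purify} form a convex, weak-$*$ compact subset of $L^\infty(\Omega,\G,P;\R^J)$ that contains the constant $t$. The weak-$*$ continuous linear functional $\sum_jE_P[\tau_jY_j]$ attains its maximum on this set at an extreme point $\tau$. This $\tau$ satisfies \eqref{eq:purify}.

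Let $B$ be the set where $\tau$ is not a vertex. Suppose $B$ contains disjoint sets $B_0,\dots,B_n\in\G$ of positive probability. After shrinking them, there are $\epsilon>0$ and indices $i_l\ne j_l$ such that $\tau_{i_l},\tau_{j_l}\ge\epsilon$ on $B_l$. The $n+1$ vectors $E_P[1_{B_l}(X_{i_l}-X_{j_l})]\in\R^n$ satisfy a nontrivial linear relation, whose coefficients $r_l$ we scale so that $|r_l|\le\epsilon$. With $e_i$ the coordinate vectors, both maps
\begin{align}
\tau\pm\sum_lr_l1_{B_l}(e_{i_l}-e_{j_l})
\end{align}
are $\Sigma$-valued and satisfy the equality in \eqref{eq:purify}. This contradicts extremality.

So either $B$ is null, or it has a partition into a maximal number, at most $n$, of non-null sets in $\G$. By maximality each of these sets is an atom.
\end{proof}

\end{document}
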